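\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{shuffle}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\haf}{haf}

\title{Word-by-Word Moment Bounds for Fractional Brownian Signatures via Runs and Permanents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
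Fractional Brownian motion (fBm) is a Gaussian model for time series with memory, indexed by a Hurst parameter $H\in(0,1)$. Its signature supplies one regression feature for each word, and regularized regression depends on the sizes of these features. Mohaddes, Iafrate and Lederer bounded their second moments from above in terms of the length of the word, and for $H<\frac12$ only up to length $1/H$. For $H\in(\frac14,1)$, $H\neq\frac12$, we determine the $L^r$ norm, $r\ge2$, of every component of the canonical time-augmented signature up to a factor $C^n$. Here $n$ is the length of the word and $C$ depends only on $H$. The answer involves a permanent when $H>\frac12$ and the lengths of the runs of the word when $H<\frac12$. For $H\le\frac14$ it remains valid for words in which two different noise letters are never adjacent. In particular, for time-augmented scalar fBm on $[0,1]$ with any $H<\frac12$, level $n$ has mean square norm $e^{O(n)}(n!)^{-2H}(\log n)^{-(1-2H)n}$. We also find, for $H>\frac12$, the exact maximum of the expected signature over words with given letter counts. For the Nualart--Tindel lift, we replace the factor $H^{-k}$ in the earlier covariance bound of total order $2k$ by $k2^k$.
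\end{abstract}

\section{Introduction}

Fractional Brownian motion is a standard model for signals whose increments are correlated over time. Nonlinear functionals of such a signal can be learned by linear regression on its iterated integrals, which together form the signature. The number of these features grows exponentially with their order, and features of the same order can have very different sizes. In this paper we find the size of the individual features.

\textbf{Fractional Brownian Motions.}
Throughout, $\bB=(B^1,\dots,B^d)$ has independent, continuous, centered Gaussian components with $B^i_0=0$ and $\E(B^i_t-B^i_s)^2=|t-s|^{2H}$. Increments over disjoint intervals have positive correlation if $H>\frac12$ and negative correlation if $H<\frac12$. In the second case, $B^i_t=\int_0^t\cK(t,u)\,dW^i_u$ for a Wiener process $(W^1,\dots,W^d)$, where
\begin{equation}\label{eq:kernel}
\cK(t,u)=c_H\,u^{\frac12-H}\Big[t^{H-\frac12}(t-u)^{H-\frac12}+\big(\tfrac12-H\big)\int_u^t v^{H-\frac32}(v-u)^{H-\frac12}dv\Big]\mathbf 1_{\{0<u<t\}}
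\end{equation}
and $c_H^2=2H\,\Gamma(\frac32-H)/\big(\Gamma(2-2H)\Gamma(H+\frac12)\big)$; see \cite{Nualart}.

\textbf{Signature of a Path.}
Signatures go back to Chen \cite{Chen} and are the basis of Lyons' theory of rough paths \cite{Lyons}. We augment the process by the time coordinate $B^0_t=t$. A \emph{word} of length $|I|=n$ is a sequence $I=(i_1,\dots,i_n)\in\{0,\dots,d\}^n$. We call $0$ the \emph{time letter} and $1,\dots,d$ the \emph{noise letters}. If $I$ contains $\ell$ time letters and $m$ noise letters, counted with multiplicity, its \emph{degree} is
\[
\theta(I)=\ell+Hm .
\]
For $H>\frac14$ we call every word \emph{admissible}. For $H\le\frac14$ a word is admissible if two different noise letters are never adjacent in it. When $d=1$, all words are admissible for all $H$.

\begin{definition}[Signature]
For an admissible word $I$ and $0\le s<t$, the signature component
\[
S_I(s,t)=\int_{s<t_1<\dots<t_n<t}dB^{i_1}_{t_1}\cdots dB^{i_n}_{t_n}
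\]
is the limit of the same integral along piecewise linear interpolations of $\bB$, as the mesh tends to zero. We set $S_\emptyset=1$.
\end{definition}

The limit exists in every $L^r$, $r<\infty$, and does not depend on the partitions. For $H>\frac14$ this is the canonical lift of Coutin and Qian \cite{CQ}; see \cite[Chapters 9 and 15]{FV}. It is the Young integral when $H>\frac12$. For $H\le\frac14$ the convergence follows from formula \eqref{eq:separated} below. When $H>\frac14$, products of components satisfy the shuffle identity
\begin{equation}\label{eq:shuffle}
S_I(s,t)\,S_J(s,t)=\sum_{K\in I\shuffle J}S_K(s,t),
\end{equation}
where $I\shuffle J$ is the multiset of the $\binom{|I|+|J|}{|I|}$ interleavings of $I$ and $J$.

\begin{definition}[Runs, hafnian and permanent]
A \emph{run} of $I$ is a maximal block of consecutive equal letters. If the runs of noise letters have lengths $m_1,m_2,\dots$, we put $R(I)=\prod_j m_j!$. With $P=\{a:i_a\ne0\}$, we also put
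\[
\haf(I)=\sum_{\pi}\prod_{\{a,b\}\in\pi}|a-b|^{2H-2},\qquad
\per(I)=\sum_{\sigma}\prod_{a\in P}\big(1+|a-\sigma(a)|\big)^{2H-2}.
\]
Here $\pi$ ranges over the partitions of $P$ into pairs $\{a,b\}$ with $i_a=i_b$, and $\sigma$ over the permutations of $P$ with $i_{\sigma(a)}=i_a$ for all $a$. Empty products equal $1$.
\end{definition}

\begin{definition}[Weight of a word]
\[
w_H(I)=\frac{\per(I)^{1/2}}{\Gamma(1+\theta(I))}\quad\text{if }H>\tfrac12,
\qquad
w_H(I)=\frac{R(I)^{H-1/2}}{\Gamma(1+\theta(I))}\quad\text{if }H<\tfrac12 .
\]
\end{definition}

Moments of fBm signatures have been studied by several authors. For $H>\frac12$, Baudoin and Coutin \cite{BC} expressed the expected signature as a sum over pairings. Neuenkirch, Nourdin, R\"o{\ss}ler and Tindel \cite{NNRT} extended this formula to time letters, and their estimates give $\E S_I(0,1)^2\le C^n/n!$. Passeggeri \cite{Pas} proved $\E S_K(0,1)\le 1/(2^kk!)$ for words of $2k$ noise letters. For $\frac14<H<\frac12$, the tail estimates of \cite{CLL} show that the expected signature decays faster than any exponential \cite{CL}. Exact formulas are given in \cite{CF,HP}.

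Our starting point is the work of Mohaddes, Iafrate and Lederer \cite{MIL}. For words $I,J$ without time letters and of total length $2k$, their Theorems 3.1 and 3.4 state that
\begin{align}
\E[S_I(s,t)S_J(s,t)]&\le \frac{4^k}{k!}(t-s)^{2kH}, && H>\tfrac12,\label{eq:MIL1}\\
\E[V_I(s,t)V_J(s,t)]&\le \frac{4^k\beta_{k,H}}{k!\,H^k}(t-s)^{2kH}, && 2kH<1.\label{eq:MIL2}
\end{align}
Here $\beta_{k,H}=\frac{\pi(1/2-H)}{\cos\pi H}+\frac1{1-2kH}$, and $V$ is the non-canonical lift of Nualart and Tindel \cite{NT}, recalled in Section \ref{sec:rough}. More recently, Xodarev \cite{Xod} showed that $\sum_{|I|=n}\E S_I(0,1)^2=e^{O(n)}/n!$ when $d=1$ and $H\ge\frac12$. For $\frac14<H<\frac12$, the corresponding upper bound is left there as an assumption.

These bounds do not take the arrangement of the letters into account. Our main result, Theorems \ref{thm:smooth} and \ref{thm:rough}, is that for $H\ne\frac12$, every admissible word $I$ of length $n$ with $m$ noise letters, and every $r\ge2$,
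\begin{equation}\label{eq:main}
C^{-n}\;\le\;\frac{\|S_I(s,t)\|_{r}}{r^{m/2}\,w_H(I)\,(t-s)^{\theta(I)}}\;\le\;C^{n}.
\end{equation}
Here $\|\cdot\|_r$ is the $L^r$ norm. The constant $C$ depends only on $H$, and in particular not on $d$. Both \eqref{eq:MIL1} and \eqref{eq:MIL2} are also improved with explicit constants, in Theorems \ref{thm:cov} and \ref{thm:volterra}. Corollary \ref{cor:scalar} shows that the bound assumed in \cite{Xod} does not hold.

\section{Lasso regression on signature components}

On compact sets of time-augmented paths, continuous functionals can be approximated uniformly by linear combinations of signature components. This motivates the linear models of \cite{Fer,Guo,MIL}. We recall the model to show where moment bounds enter.

\subsection{Weighted signature Lasso}

Let $H>\frac14$. Let $S^{(1)},\dots,S^{(N)}$ be the signatures over $[0,T]$ of independent copies of $\bB$, and suppose that
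\[
y_j=\sum_{|I|\le M}\beta_IS^{(j)}_I+\varepsilon_j,\qquad j=1,\dots,N.
\]
The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the paths. Given $\lambda>0$ and weights $\omega_I>0$, the Lasso \cite{Tib} is
\begin{equation}\label{eq:lasso}
\hat\beta\in\arg\min_b\Big[\sum_{j=1}^N\Big(y_j-\sum_{|I|\le M}b_IS^{(j)}_I\Big)^2+\lambda\sum_{|I|\le M}\omega_I|b_I|\Big].
\end{equation}
The penalty on $b_I$ has to dominate the noise term $\sum_j\varepsilon_jS_I^{(j)}$, whose standard deviation is $\sigma\sqrt N\|S_I(0,T)\|_2$. An upper bound on this norm provides valid weights. A matching lower bound shows how far they are from the actual scale of the features. We return to \eqref{eq:lasso} in Section \ref{sec:appl}.

\section{Two-sided bounds for moments of signature terms}

The two ranges of $H$ have different answers and need different methods, so we treat them separately. As in \cite{MIL}, covariance refers to the uncentered moment $\E[S_IS_J]$. The letters $c$ and $C$ denote positive constants that depend only on $H$ and may change from line to line. The same holds for the constants implicit in $e^{O(n)}$, which denotes a factor between $C^{-n}$ and $C^n$.

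\subsection{Covariance when $H>1/2$}

Put $\alpha=H(2H-1)$. By symmetry, $\E S_K=0$ if some noise letter occurs an odd number of times in $K$. The remaining words are covered by the next lemma.

\begin{lemma}[First moment of fBm signature]\label{lem:first}
Let $H>\frac12$. Let $K$ be a word of length $n$ in which the noise letter $i$ occurs $2k_i$ times, and let $k=\sum_ik_i$. Then
\[
\alpha^k\haf(K)\le\Gamma(1+\theta(K))\,\E S_K(0,1)\le\min\Big\{C^n\haf(K),\ \prod_{i=1}^d\frac{\Gamma(1+2Hk_i)}{2^{k_i}k_i!}\Big\}.
\]
The second upper bound is an equality whenever each noise letter that occurs in $K$ forms a single run.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Two-sided bound for covariance of fBm signature]\label{thm:cov}
Let $H>\frac12$ and $0\le s<t$. Let $I,J$ be words of lengths $p,q$ that together contain the noise letter $i$ exactly $2k_i$ times. Put $k=\sum_ik_i$, $\theta=\theta(I)+\theta(J)$ and $\Sigma=\sum_{K\in I\shuffle J}\haf(K)$. Then
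\[
\alpha^k\Sigma\le\frac{\Gamma(1+\theta)}{(t-s)^\theta}\,\E[S_I(s,t)S_J(s,t)]\le
\min\Big\{C^{p+q}\Sigma,\ \binom{p+q}{p}\prod_{i=1}^d\frac{\Gamma(1+2Hk_i)}{2^{k_i}k_i!}\Big\}.
\]
If some noise letter occurs an odd number of times in total, the covariance is zero.
\end{theorem}

\begin{proof}
All words $K\in I\shuffle J$ have the same letter counts and have degree $\theta$. Moreover, $S_K(s,t)$ has the law of $(t-s)^\theta S_K(0,1)$. Take expectations in \eqref{eq:shuffle} and apply Lemma \ref{lem:first} to each term.
\end{proof}

\begin{remark}
The function $x\mapsto\log\Gamma(1+2Hx)-\log\Gamma(1+x)$ vanishes at $0$. Its second derivative is $\sum_{j\ge1}[(x+\frac j{2H})^{-2}-(x+j)^{-2}]>0$, so it is superadditive. Without time letters, Theorem \ref{thm:cov} therefore gives a bound of at most $\binom{2k}{p}(t-s)^{2kH}/(2^kk!)$. This is the bound that follows from \cite{Pas}, and it implies \eqref{eq:MIL1}. Ours is strictly smaller as soon as two different noise letters occur. For fixed $d$ and $k_i=k/d$, Stirling's formula shows that the gain is of order $d^{-(2H-1)k}$.
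\end{remark}

On the diagonal, the sum over shuffles reduces to a single permanent.

\begin{theorem}[Two-sided bound for moments of fBm signature, $H>\frac12$]\label{thm:smooth}
Let $H>\frac12$. There is $C=C(H)$ such that \eqref{eq:main} holds, with
\[
w_H(I)=\per(I)^{1/2}/\Gamma(1+\theta(I)),
\]
for all $d\ge1$, all words $I$, all $r\ge2$ and all $0\le s<t$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Covariance when $H<1/2$}\label{sec:rough}

In this range the kernel $|u-v|^{2H-2}$ is not locally integrable, and the positivity used above is lost. It turns out that repetitions of a letter now matter only when they are consecutive.

\begin{theorem}[Two-sided bound for moments of fBm signature, $H<\frac12$]\label{thm:rough}
Let $0<H<\frac12$. There is $C=C(H)$ such that \eqref{eq:main} holds, with
\[
w_H(I)=R(I)^{H-1/2}/\Gamma(1+\theta(I)),
\]
for all $d\ge1$, all admissible words $I$ (that is, all words if $H>\frac14$), all $r\ge2$ and all $0\le s<t$.
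\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The Cauchy--Schwarz inequality now gives a covariance bound at all levels. For admissible $I$ and $J$,
\[
\big|\E[S_I(s,t)S_J(s,t)]\big|\le C^{|I|+|J|}\,w_H(I)\,w_H(J)\,(t-s)^{\theta(I)+\theta(J)}.
\]
Whenever $I=J$, this is attained up to the value of $C$.

We next turn to the lift in \eqref{eq:MIL2}, which exists for every $H<\frac12$ \cite{NT}. For a word $I$ of $n$ noise letters it is the Stratonovich integral
\begin{equation}\label{eq:NT}
V_I(s,t)=\sum_{j=1}^n(-1)^{j-1}\!\int_{A_j}\prod_{l<j}\cK(s,u_l)\,\big[\cK(t,u_j)-\cK(s,u_j)\big]\prod_{l>j}\cK(t,u_l)\circ dW^{i_1}_{u_1}\cdots\circ dW^{i_n}_{u_n},
\end{equation}
where $A_j=\{u\in[0,t]^n:u_1>\dots>u_j<\dots<u_n\}$. We use \eqref{eq:NT} as the definition at every level.

\begin{theorem}[Upper bound for covariance of the Nualart--Tindel lift]\label{thm:volterra}
Let $0<H<\frac12$ and $0\le s<t$. Let $I,J$ be words of $p$ and $q$ noise letters, with $p+q=2k\ge2$ and $kH<1$. Then
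\[
\big|\E[V_I(s,t)V_J(s,t)]\big|\le\binom{2k}{p}\frac{2^k}{(k-1)!}\Big(1+\frac{H}{1-kH}\Big)(t-s)^{2kH}.
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The range of $k$ is twice that of \eqref{eq:MIL2}, and it covers all pairs with $p,q<1/H$ and $p+q$ even. If $2kH<1$, then $1+H/(1-kH)\le2\le\beta_{k,H}$. The ratio of the new bound to \eqref{eq:MIL2} is then at most $k(2H)^k\le k^{1-k}$. When all letters are equal, the covariance is $\binom{2k}p(t-s)^{2kH}/(2^kk!)$, so the factorial order cannot be improved.
\end{remark}

\section{Examples and applications}\label{sec:appl}

We first evaluate the weights for some families of words. We then sum them over one level, and finally apply them to the Lasso.

\textbf{Periodic Words.}
Let $\frac14<H<\frac12$, and let $I$ consist of $n/q$ noise runs of length $q$. Theorem \ref{thm:rough} gives
\[
\E S_I(0,1)^2=e^{O(n)}\,(n!)^{-2H}q^{-(1-2H)n}.
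\]
This ranges from $(n!)^{-2H}$ for $(1,2,1,2,\dots)$ to $1/n!$ for $(1,\dots,1,2,\dots,2)$, although the two words have the same letter counts. In particular, no bound of the form $C^n/n!$ holds at all levels for the canonical lift when $d\ge2$.

Now let $H>\frac12$, and let $I$ be $(1,\dots,d)$ repeated $q$ times, so that $n=qd$. Bounding the permanent by the product of the row sums gives $\per(I)\le C^n(1+n^{2H-1}/d)^n$. In the other direction, the identity permutation contributes $1$, and each of the $(q!)^d$ permutations contributes at least $n^{(2H-2)n}$. Hence, uniformly in $d$,
\[
\E S_I(0,1)^2=e^{O(n)}\Big(\frac1{nd}+\frac1{n^{2H}}\Big)^n .
\]
So the order $1/n!$ in \eqref{eq:MIL1} is correct for these words when $d$ is fixed, while the order is $(n!)^{-2H}$ once $d\ge n^{2H-1}$.

\textbf{A Scalar Path with Time.}
When $d=1$, a run can be interrupted only by a time letter, and time letters raise the degree. The best compromise is to use runs of logarithmic length.

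\begin{corollary}\label{cor:scalar}
Let $d=1$ and $0<H<\frac12$. For $n\ge3$,
\[
\sum_{I\in\{0,1\}^n}\E S_I(0,1)^2=e^{O(n)}\,(n!)^{-2H}(\log n)^{-(1-2H)n}.
\]
In particular, this sum is not $O(C^n/n!)$ for any $C$.
\end{corollary}

\begin{proof}
There are $2^n$ words, so it suffices to find the largest term. By Theorem \ref{thm:rough} and \eqref{eq:gamma} below, a word with $\ell$ time letters satisfies
\[
\E S_I(0,1)^2=e^{O(n)}(n!)^{-2H}F(I),\qquad F(I)=n^{-(2-2H)\ell}R(I)^{-(1-2H)}.
\]
Put $L=\log n$. There are at most $\ell+1$ noise runs, and $q!\ge L^qe^{-L}$ for every $q$. Thus $R(I)\ge L^{n-\ell}n^{-\ell-1}$, and
\[
F(I)\le n^{1-2H}\big(L^{1-2H}/n\big)^\ell L^{-(1-2H)n}\le nL^{-(1-2H)n}.
\]
Conversely, place the time letters at the multiples of $\lceil L\rceil$. Then $n^\ell\le e^n$ and $R(I)\le L^n$, so $F(I)\ge e^{-2n}L^{-(1-2H)n}$.
\end{proof}

\textbf{Weights for the Lasso.}
The usual slow-rate argument \cite[Chapter 6]{BvdG} gives a prediction bound whose constant does not depend on the truncation level.

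\begin{corollary}
Let $H\in(\frac14,1)$, $H\neq\frac12$, let $\delta\in(0,1)$, and let $C$ be the constant in \eqref{eq:main}. In \eqref{eq:lasso}, take $\omega_I=(2C\sqrt{d+1})^{|I|}w_H(I)T^{\theta(I)}$ and $\lambda=2\sigma\sqrt{2N/\delta}$. For every $M$, with probability at least $1-\delta$,
\[
\frac1N\sum_{j=1}^N\Big(\sum_{|I|\le M}(\hat\beta_I-\beta_I)S^{(j)}_I\Big)^2\le4\sigma\sqrt{\frac2{N\delta}}\sum_{|I|\le M}\omega_I|\beta_I| .
\]
Moreover, $\omega_I\le(2C^2\sqrt{d+1})^{|I|}\|S_I(0,T)\|_2$ for every $I$.
\end{corollary}

\begin{proof}
The upper bound in \eqref{eq:main} gives $\sum_I\E S_I(0,T)^2/\omega_I^2\le\sum_{n\ge0}2^{-n}=2$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ we have $|\sum_j\varepsilon_jS_I^{(j)}|\le\lambda\omega_I/2$ for all $I$. On this event, compare the objective in \eqref{eq:lasso} at $\hat\beta$ and at $\beta$. The sum of squares in the statement is then at most
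\[
\lambda\sum_I\omega_I\big(|\hat\beta_I-\beta_I|+|\beta_I|-|\hat\beta_I|\big)\le2\lambda\sum_I\omega_I|\beta_I|.
\]
The last claim follows from the lower bound in \eqref{eq:main}.
\end{proof}

\section{Conclusion}

For $H>\frac14$, $H\ne\frac12$, the moments of a component of the fBm signature can be read off from its word, up to a factor that is exponential in the length and independent of the dimension. For $H\le\frac14$ the same holds for admissible words. Above $\frac12$ all repetitions of a noise letter contribute, through a permanent. Below $\frac12$ only the runs do. We have not identified the best constant in \eqref{eq:main}, and for $H<\frac12$ we give no lower bound for the covariance of two different words. The application to the Lasso concerns prediction and does not address sign consistency.

\newpage

\section{Appendix: Proofs}

\subsection{Notations}

We write $\Delta^n_T=\{0<t_1<\dots<t_n<T\}$, and $i^q$ for the word consisting of $q$ copies of the letter $i$. We use four standard facts.

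First, by self-similarity and stationarity of increments, $S_I(s,t)$ has the law of $(t-s)^{\theta(I)}S_I(0,1)$. Second, Chen's identity states that, for $t_0<\dots<t_\nu$,
\begin{equation}\label{eq:chen}
S_I(t_0,t_\nu)=\sum_{I=I_1\cdots I_\nu}\ \prod_{j=1}^\nu S_{I_j}(t_{j-1},t_j).
\end{equation}
The sum is over the $\binom{|I|+\nu-1}{\nu-1}$ ways to cut $I$ into $\nu$ consecutive, possibly empty, words. Third, if $I$ has $m$ noise letters, then $S_I$ is a limit of polynomials of degree at most $m$ in Gaussian variables. Hypercontractivity \cite[Chapter 5]{Janson} therefore gives
\begin{equation}\label{eq:hyper}
\|S_I(s,t)\|_r\le(r-1)^{m/2}\|S_I(s,t)\|_2,\qquad r\ge2 .
\end{equation}
Fourth, if $|I|=n\ge1$ and $\theta=\theta(I)$, then $Hn\le\theta\le n$ and $(\theta/e)^\theta\le\Gamma(1+\theta)\le(n!)^{\theta/n}$. Hence
\begin{equation}\label{eq:gamma}
(H/e)^n\,n^{\theta}\le\Gamma(1+\theta)\le n^\theta .
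\end{equation}

By \eqref{eq:hyper}, the upper bound in \eqref{eq:main} only has to be proved for $r=2$. By scaling and \eqref{eq:gamma}, working on $[0,n]$ removes the factor $\Gamma(1+\theta)$. If $m=0$, the ratio in \eqref{eq:main} equals $1$, so in the proofs of \eqref{eq:main} we assume $m\ge1$.

We also need the following Gaussian form of the Brascamp--Lieb inequality.

\begin{proposition}[Theorem 1(i) of \cite{CDP}, with all exponents equal to $2$]\label{prop:CDP}
Let $X_1,\dots,X_\nu$ be centered, jointly Gaussian, finite-dimensional vectors such that
\[
\operatorname{Var}\Big(\sum_j\langle v_j,X_j\rangle\Big)\le2\sum_j\operatorname{Var}\langle v_j,X_j\rangle\quad\text{for all vectors }v_1,\dots,v_\nu .
\]
Then $\E\prod_jf_j(X_j)\le\prod_j\|f_j(X_j)\|_2$ for all measurable $f_j\ge0$.
\end{proposition}

\subsection{Proofs when $H>1/2$}

Put $\gamma=2-2H\in(0,1)$, and recall that $\alpha=H(2H-1)\in(0,1)$. The unit increments $\xi^i_a=B^i_a-B^i_{a-1}$ of a noise coordinate satisfy $\E[\xi^i_a\xi^i_{a+j}]=\rho(j)$, where
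\[
\rho(j)=\alpha\int_0^1\!\!\int_0^1|j+u-v|^{-\gamma}\,du\,dv .
\]
We have $\rho\le1$, and $\rho(j)\le(j-1)^{-\gamma}$ for $j\ge2$. Together with $|j+u-v|\le1+j$, this gives
\begin{equation}\label{eq:rho}
\alpha(1+j)^{-\gamma}\le\rho(j)\le3(1+j)^{-\gamma},\qquad j\ge0 .
\end{equation}

We shall use the Wick formula of \cite{BC,NNRT}. For words $I_1,\dots,I_\nu$,
\begin{equation}\label{eq:wick}
\E\prod_{j=1}^\nu S_{I_j}(0,T)=\sum_\pi\int_{\Delta^{|I_1|}_T\times\dots\times\Delta_T^{|I_\nu|}}\ \prod_{\{a,b\}\in\pi}\alpha|t_a-t_b|^{-\gamma}\,dt ,
\end{equation}
where $\pi$ ranges over the pairings of the noise positions of all the words that match equal letters. To check it, apply Wick's theorem to the interpolation with uniform mesh $\eta$. The derivative of a noise coordinate at times $u,v$ lying $j$ cells apart has covariance $\eta^{-\gamma}\rho(j)\le3|u-v|^{-\gamma}$. This tends to $\alpha|u-v|^{-\gamma}$ for $u\ne v$, and dominated convergence applies.

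\subsubsection*{Proof of Lemma \ref{lem:first}}

The upper bound by the hafnian rests on a maximal inequality. Its proof starts from the rising sun argument of F.~Riesz.

\begin{lemma}\label{lem:max}
Let $x_1,\dots,x_n$ be independent exponential variables with mean $1$, and let
\[
M_a=\max_{a\le b\le n}\frac{b-a+1}{x_a+\dots+x_b}.
\]
Then $\E\prod_{a=1}^n\max(1,M_a)^\gamma\le C^n$.
\end{lemma}

\begin{proof}
Fix $\lambda\ge1$ and let $U=\{a:M_a>\lambda\}$. If $U$ is not empty, take its smallest element $a$ and the smallest $b\ge a$ with $\sum_{j=a}^b(x_j-1/\lambda)<0$. By the minimality of $b$, we have $\sum_{j=a'}^b(x_j-1/\lambda)<0$ for all $a\le a'\le b$. So $\{a,\dots,b\}\subset U$. Continuing to the right of $b$, we partition $U$ into such blocks. It follows that $\sum_{a\in U}x_a\le|U|/\lambda$.

Let $\epsilon=(1-\gamma)/2$. At most $\epsilon|U|$ elements of $U$ can satisfy $x_a\ge1/(\epsilon\lambda)$. Therefore
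\[
(1-\epsilon)\,\#\{a:M_a>\lambda\}\le\#\{a:(\epsilon x_a)^{-1}>\lambda\}.
\]
Integrating against $d\lambda/\lambda$ over $[1,\infty)$ and exponentiating gives
\[
\prod_a\max(1,M_a)^{1-\epsilon}\le\prod_a\max\big(1,(\epsilon x_a)^{-1}\big).
\]
Raise both sides to the power $\gamma/(1-\epsilon)=2\gamma/(1+\gamma)$. This power is less than $1$, so the factors on the right become independent, identically distributed variables with finite mean.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:first}]
We have $\E S_K(0,T)=T^{\theta(K)}\E S_K(0,1)$. Integrate \eqref{eq:wick} against $e^{-T}dT$, and change variables to $x_a=t_{a+1}-t_a$ for $0\le a\le n$, where $t_0=0$ and $t_{n+1}=T$. The $x_a$ become independent exponential variables with mean $1$, and
\begin{equation}\label{eq:laplace}
\Gamma(1+\theta(K))\,\E S_K(0,1)=\alpha^k\sum_\pi\E\prod_{\{a<b\}\in\pi}(x_a+\dots+x_{b-1})^{-\gamma}.
\end{equation}

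Each product is a log-convex, hence convex, function of $x$. By Jensen's inequality its mean is at least $\prod(b-a)^{-\gamma}$. This proves the lower bound.

Next, $(x_a+\dots+x_{b-1})^{-\gamma}\le(b-a)^{-\gamma}M_a^\gamma$, and different pairs of $\pi$ have different left ends $a$. Lemma \ref{lem:max} gives the upper bound $C^n\haf(K)$.

For the second upper bound, let the letter $i$ occupy the positions $a_1<\dots<a_{2k_i}$. For $u<v$, keep only the gaps that directly follow an occurrence of $i$:
\begin{equation}\label{eq:drop}
\sum_{a=a_u}^{a_v-1}x_a\ \ge\ x_{a_u}+x_{a_{u+1}}+\dots+x_{a_{v-1}} .
\end{equation}
After this replacement, different letters involve disjoint sets of variables. A pairing $\pi$ consists of one pairing for each letter, so the resulting upper bound for \eqref{eq:laplace} is a product over the letters. The factor of the letter $i$ is the right side of \eqref{eq:laplace} for the word $i^{2k_i}$. It thus equals
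\[
\Gamma(1+2Hk_i)\,\frac{\E(B^i_1)^{2k_i}}{(2k_i)!}=\frac{\Gamma(1+2Hk_i)}{2^{k_i}k_i!}.
\]
If each noise letter forms a single run, then \eqref{eq:drop} is an equality.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:smooth}}

\begin{proof}
Let $P$ be the set of the $m$ noise positions of $I$.

\textbf{Upper bound.}
A shuffle $K\in I\shuffle I$ is given by two increasing maps $u,v:\{1,\dots,n\}\to\{1,\dots,2n\}$ with disjoint ranges. Put $\Pi_u=\prod_{a\in P}\xi^{i_a}_{u(a)}$, and define $\Pi_v$ in the same way. By \eqref{eq:rho}, $j^{-\gamma}\le(2/\alpha)\rho(j)$ for $j\ge1$. Wick's theorem then gives
\[
\haf(K)\le(2/\alpha)^m\,\E[\Pi_u\Pi_v]\le(2/\alpha)^m\|\Pi_u\|_2\|\Pi_v\|_2 .
\]
Let $\zeta=\xi+\sqrt{-1}\,\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. In Wick's theorem for $\zeta$, only pairs consisting of one $\zeta$ and one $\bar\zeta$ contribute. Hence, with $\sigma$ as in the definition of $\per(I)$,
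\[
\E\Pi_u^2\le\E\prod_{a\in P}\big|\zeta^{i_a}_{u(a)}\big|^2=2^m\sum_\sigma\prod_{a\in P}\rho\big(|u(a)-u(\sigma(a))|\big)\le6^m\per(I).
\]
The last step uses \eqref{eq:rho} and $|u(a)-u(b)|\ge|a-b|$. Thus $\haf(K)\le(12/\alpha)^m\per(I)$ for each of the at most $4^n$ shuffles. Since $\Gamma(1+2\theta)\ge\Gamma(1+\theta)^2$, Theorem \ref{thm:cov} gives $\E S_I(0,1)^2\le C^nw_H(I)^2$.

\textbf{Lower bound.}
Let $\nu=\lfloor r/2\rfloor\ge r/4$, and apply \eqref{eq:wick} to $2\nu$ copies of $I$ with $T=n$. All integrands are nonnegative. In each copy, restrict the $a$-th variable to $(a-1,a)$. The restricted domain has volume $1$, and on it variables in positions $a$ and $b$ differ by at most $1+|a-b|$.

We keep only some of the pairings between the first $\nu$ copies and the last $\nu$ copies. Such pairings are permutations of $P\times\{1,\dots,\nu\}$, and we keep those of the form
\[
(a,j)\mapsto\big(\sigma_j(a),\,\tau_{\sigma_j(a)}(j)\big).
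\]
Here $\sigma_1,\dots,\sigma_\nu$ are letter-preserving permutations of $P$, and $\tau_b$, for $b\in P$, are permutations of $\{1,\dots,\nu\}$. Each such map is the composition of the bijections $(a,j)\mapsto(\sigma_j(a),j)$ and $(b,j)\mapsto(b,\tau_b(j))$. Different choices of $(\sigma,\tau)$ give different maps. Therefore
\[
\E S_I(0,n)^{2\nu}\ge\alpha^{\nu m}(\nu!)^m\per(I)^\nu .
\]
It follows that $\|S_I(0,n)\|_r\ge\big(\alpha r/(4e)\big)^{m/2}\per(I)^{1/2}$. Scaling and \eqref{eq:gamma} complete the proof.
\end{proof}

\subsection{Proofs when $H<1/2$}

For $f:\R\to\R^d$ and $\kappa>0$, put
\[
[f]_\kappa^2=\int_\R\int_\R\frac{|f(u)-f(v)|^2}{|u-v|^{\kappa}}\,du\,dv .
\]
Suppose that at each point at most one of the functions $f_1,\dots,f_\nu$ is nonzero. Then for each $(u,v)$ at most two of the differences $f_j(u)-f_j(v)$ are nonzero, and so
\begin{equation}\label{eq:two}
\Big[\sum_jf_j\Big]_\kappa^2\le2\sum_j[f_j]_\kappa^2 .
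\end{equation}
We use this with $\kappa=2-2H$ for the upper bound and with $\kappa=2+2H$ for the lower bound.

\subsubsection*{Proof of Theorem \ref{thm:rough}: upper bound}

The first step is a decoupling inequality whose constant does not depend on the number of intervals.

\begin{lemma}\label{lem:dec}
Let $0\le t_0<\dots<t_\nu$, and let $I_1,\dots,I_\nu$ be admissible words of total length $n$. Then
\[
\Big\|\prod_jS_{I_j}(t_{j-1},t_j)\Big\|_2\le3^{n/2}\prod_j\|S_{I_j}(t_{j-1},t_j)\|_2 .
\]
\end{lemma}

\begin{proof}
For a step function $f$ with compact support in $[0,\infty)$,
\[
\operatorname{Var}\Big(\int\langle f,d\bB\rangle\Big)=\frac{H(1-2H)}2\,[f]^2_{2-2H}.
\]
It is enough to check this for $d=1$. Both sides are quadratic forms in $f$, and both equal $(t-s)^{2H}$ at $f=\mathbf 1_{(s,t]}$. By polarization, the associated bilinear forms agree on all pairs $\mathbf 1_{(0,s]},\mathbf 1_{(0,t]}$, and hence on all step functions.

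Let $X_j$ be a finite vector of increments of $\bB$ inside $[t_{j-1},t_j]$. By \eqref{eq:two}, the hypothesis of Proposition \ref{prop:CDP} holds. Applying it to squares gives $\|\prod_jF_j(X_j)\|_2\le\prod_j\|F_j(X_j)\|_4$. Take for $F_j(X_j)$ the piecewise linear approximation of $S_{I_j}(t_{j-1},t_j)$, pass to the limit, and use \eqref{eq:hyper} with $r=4$.
\end{proof}

The second step is a bound that depends only on the length of the word.

\begin{lemma}\label{lem:level}
If $\frac14<H<\frac12$, then $\|S_I(0,1)\|_2\le C^n(n!)^{-H}$ for every word $I$ of length $n$.
\end{lemma}

\begin{proof}
Let $a_n$ be the supremum of $\|S_I(0,1)\|_2$ over all $d$ and all words of length $n$, so that $a_0=1$. It is finite, because up to renaming the noise letters there are finitely many such words. Cut $[0,1]$ into $\nu$ equal intervals. By \eqref{eq:chen}, Lemma \ref{lem:dec}, scaling and $\theta(I)\ge Hn$,
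\begin{equation}\label{eq:rec}
a_n\le\binom{n+\nu-1}{\nu-1}3^{n/2}\nu^{-Hn}\max_{n_1+\dots+n_\nu=n}a_{n_1}\cdots a_{n_\nu}.
\end{equation}
First take $\nu=16$, so that $\nu^{-H}\le\frac12$. The factor in front of the maximum is then at most $(n+1)^{15}(\sqrt3/2)^n$. This is at most $\frac12$ for all $n$ larger than some absolute constant $n_0$. Choose $A\ge1$, depending only on $H$, with $a_n\le A^n$ for $n\le n_0$. If $n>n_0$ and $a_j\le A^j$ for all $j<n$, then \eqref{eq:rec} gives $a_n\le\frac12\max(a_n,A^n)$. Since $a_n$ is finite, $a_n\le A^n$. By induction this holds for all $n$.

Now take $\nu=n$ in \eqref{eq:rec}. We obtain $a_n\le(4\sqrt3A)^nn^{-Hn}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
It suffices to show that
\begin{equation}\label{eq:goal}
\|S_I(0,n)\|_2\le C^nR(I)^{H-1/2}.
\end{equation}
We begin with constant words $J=i^q$, $q\ge0$, on an interval of length $L$. We claim that
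\begin{equation}\label{eq:const}
\|S_J(s,s+L)\|_2\le2^{|J|/2}e^L\,R(J)^{H-1/2}.
\end{equation}
For $i=0$, the left side is $L^q/q!\le e^L$. For $i\neq0$, it equals $L^{Hq}\sqrt{(2q-1)!!}/q!$, which is at most $2^{q/2}(L^q/q!)^H(q!)^{H-1/2}$. This proves \eqref{eq:const}.

\textbf{The case $H>\frac14$.}
Here $-H\le H-\frac12$. Since $R(J)\le|J|!$, Lemma \ref{lem:level} gives, for every word $J$,
\begin{equation}\label{eq:unit}
\|S_J(s,s+1)\|_2\le C^{|J|}R(J)^{H-1/2}.
\end{equation}
Expand $S_I(0,n)$ by \eqref{eq:chen} over the $n$ unit cells. There are at most $4^n$ terms, one for each nondecreasing assignment of the positions of $I$ to the cells. To preserve the cancellations inside long runs, we group the terms before taking norms.

Given an assignment, \emph{mark} each cell that receives the first or the last position of some run, including runs of the time letter. Merge each maximal string of unmarked cells into one interval. This produces a partition of $[0,n]$ into intervals $Q_1,\dots,Q_\nu$, each labelled marked or unmarked, and a factorization $I=I_1\cdots I_\nu$. Call these data the \emph{pattern} of the assignment.

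An unmarked interval receives no first or last position of a run. Moving its positions among its own cells therefore does not change the marks. So the assignments with a given pattern are exactly those obtained by distributing each $I_j$, in a nondecreasing way, over the cells of $Q_j$. Applying \eqref{eq:chen} inside each $Q_j$, we get
\[
S_I(0,n)=\sum_{\text{patterns}}\ \prod_jS_{I_j}(Q_j),
\]
with at most $4^n$ patterns.

If $Q_j$ is marked, it has length $1$ and \eqref{eq:unit} applies. If $Q_j$ is unmarked, then $I_j$ is empty or lies inside a single run, and \eqref{eq:const} applies. The lengths of the $Q_j$ add up to $n$. By Lemma \ref{lem:dec},
\[
\Big\|\prod_jS_{I_j}(Q_j)\Big\|_2\le C^n\prod_jR(I_j)^{H-1/2}.
\]
No marked cell lies strictly between the cell of the first position of a run and the cell of its last position. Each run is therefore cut into at most three pieces, and each nonempty piece is a run of some $I_j$. Since $(q_1+q_2+q_3)!\le3^{q_1+q_2+q_3}q_1!\,q_2!\,q_3!$, we have $\prod_jR(I_j)\ge3^{-n}R(I)$. Summing over the patterns proves \eqref{eq:goal}.

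\textbf{The case $H\le\frac14$.}
An admissible word has the form $I=j_0^{q_0}\,0\,j_1^{q_1}\,0\cdots0\,j_\ell^{q_\ell}$, with noise letters $j_a$ and exponents $q_a\ge0$. With $t_0=0$ and $t_{\ell+1}=T$,
\begin{equation}\label{eq:separated}
S_I(0,T)=\int_{\Delta^\ell_T}\prod_{a=0}^\ell\frac{\big(B^{j_a}_{t_{a+1}}-B^{j_a}_{t_a}\big)^{q_a}}{q_a!}\,dt_1\cdots dt_\ell .
\end{equation}
For piecewise linear paths this is Fubini's theorem. The interpolations of $\bB$ converge uniformly and are bounded by $\sup_{[0,T]}|\bB|$, so the right side converges in every $L^r$. Take $T=n$, and apply Minkowski's inequality, Lemma \ref{lem:dec} and \eqref{eq:const}. Since $\Delta^\ell_n$ has volume $n^\ell/\ell!\le e^n$, we obtain \eqref{eq:goal}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:rough}: lower bound}

We test $S_I$ along one Cameron--Martin direction, built from small loops that are adapted to the word. Oscillating Cameron--Martin paths were used by Boedihardjo and Geng \cite{BG} to bound tails of rough line integrals from below. For a piecewise linear path $h$, let $S^h_I$ denote the signature components of $t\mapsto(t,h(t))$.

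\begin{lemma}\label{lem:test}
Let $h:\R\to\R^d$ be continuous, piecewise linear and compactly supported, with $h(0)=0$ and $[h]^2_{2+2H}\le\Lambda$, where $\Lambda>0$. Let $I$ be an admissible word with $m\ge1$ noise letters. Then, for $r\ge2$ and $T>0$,
\[
\|S_I(0,T)\|_r\ge(c\,rm/\Lambda)^{m/2}\,|S_I^h(0,T)| .
\]
\end{lemma}

\begin{proof}
We may assume that $S^h_I(0,T)\neq0$, so that $h\ne0$. Write $\mathrm i=\sqrt{-1}$. Compare the spectral representation of fBm, with independent Hermitian white noises $\widehat W^j$, to Fourier inversion:
\[
B^j_t=c_0\int_\R\frac{e^{\mathrm ity}-1}{|y|^{H+1/2}}\,\widehat W^j(dy),\qquad
h^j(t)=\frac1{2\pi}\int_\R(e^{\mathrm ity}-1)\,\hat h^j(y)\,dy .
\]
The real Gaussian variable
\[
\eta=\frac1{2\pi c_0}\sum_j\int_\R|y|^{H+1/2}\,\overline{\hat h^j(y)}\,\widehat W^j(dy)
\]
satisfies $\E[\eta\bB_t]=h(t)$. Its variance $\tau^2$ is a multiple of $\int|y|^{2H+1}|\hat h(y)|^2dy$. By Plancherel's theorem and $2H+1<2$, this integral is a multiple of $[h]^2_{2+2H}$. Both multiples depend only on $H$, so $\tau^2\le C\Lambda$.

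Put $g=\eta/\tau$. Then $\bB=\bB'+gh/\tau$, where $\bB'$ is independent of the standard normal variable $g$. Interpolate along a partition of $[0,T]$ that contains the break points of $h$ in this interval. Given $\bB'$, the resulting approximation of $S_I(0,T)$ is a polynomial in $g$ of degree $m$, with leading coefficient $\tau^{-m}S^h_I(0,T)$.

It remains to bound $\|Q(g)\|_r$ from below for a monic polynomial $Q$ of degree $m$. Let $L=\sqrt{rm}\ge\sqrt2$. For every complex $z$, the average of $\log|x-z|$ over $[-L,L]$ is at least the average of $\log|x|$, which is $\log L-1$. Factorizing $Q$ and using Jensen's inequality, we get
\[
\E|Q(g)|^r\ge\frac{2L}{\sqrt{2\pi}}\,e^{-L^2/2}\cdot\frac1{2L}\int_{-L}^L|Q(x)|^rdx\ge e^{-rm/2}(L/e)^{rm}.
\]
So $\|Q(g)\|_r\ge(e^{-3}rm)^{m/2}$. Apply this conditionally on $\bB'$, and let the mesh tend to zero.
\end{proof}

\begin{proof}[Proof of the lower bound]
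Group the runs of $I$, including the runs of the time letter, into consecutive pairs. This gives $I=J_1\cdots J_\nu$, where each block has the form $u^pv^q$ with letters $u\ne v$ and $p,q\ge1$, except that the last block may be a single run. Let $L_j=|J_j|$.

\textbf{Construction of the paths.}
For $z\in[0,1]^\nu$ we build a path $h_z$, starting from $h_z(0)=0$, one block after another. Fix a block $J_j=u^pv^q$ and write $L=L_j$. Put $x_0=L$, and $x_i=L^{H+1/2}$ for $i\ne0$.

For a noise letter $i$, the move $\pm i$ changes the $i$-th coordinate by $\pm z_jx_i$, at constant speed, during a time $L$. The move $+0$ keeps the path constant during a time $z_jx_0$. The move $-0$ is omitted. The block consists of the moves
\[
-v,\quad+u,\quad+v,\quad-u ,
\]
after which the path is back at the origin. A last block $u^L$ consists of the single move $+u$.

Let $T_z\in(0,4n]$ be the total duration. If the last block is a single noise run $u^L$, we append the move $-u$ after time $T_z$. Elsewhere we set $h_z=0$.

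The piece of $h_z$ belonging to a block of length $L$ is supported in an interval of length $4L$ and has Lipschitz constant at most $L^{H-1/2}$. Its squared seminorm $[\,\cdot\,]^2_{2+2H}$ is therefore at most
\[
2\cdot4L\cdot L^{2H-1}\int_\R\frac{\min(|y|,4L)^2}{|y|^{2+2H}}\,dy\le CL .
\]
By \eqref{eq:two}, $[h_z]^2_{2+2H}\le Cn$ for all $z$. Put $\Phi(z)=S_I^{h_z}(0,T_z)$. Scaling, Lemma \ref{lem:test} and the inequality $(m/n)^m\ge e^{-n}$ give
\begin{equation}\label{eq:lowPhi}
(4n)^{\theta(I)}\|S_I(0,1)\|_r\ge c^n\,r^{m/2}\max_{z\in[0,1]^\nu}|\Phi(z)| .
\end{equation}

\textbf{One coefficient of $\Phi$.}
Let $e_0,\dots,e_d$ be the generators of the tensor algebra. By Chen's identity, $\Phi(z)$ is the coefficient of $I$ in an ordered product of tensor exponentials. A noise move in block $j$ contributes $\exp(L_je_0\pm z_jx_ie_i)$, and a move $+0$ contributes $\exp(z_jx_0e_0)$. Hence $\Phi$ is a polynomial of total degree at most $n$, and its part of degree $n$ is obtained by deleting the terms $L_je_0$ from the noise moves.

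After this deletion, the power of $z_j$ counts the letters of $I$ supplied by the $j$-th block of moves. So the coefficient of $\prod_jz_j^{L_j}$ is a product over the blocks. The factor of the block $u^pv^q$ is the coefficient of the word $u^pv^q$ in
\[
\exp(-x_ve_v)\exp(x_ue_u)\exp(x_ve_v)\exp(-x_ue_u),
\]
where the first exponential is absent if $v=0$ and the last is absent if $u=0$. The word begins with $u\ne v$ and ends with $v\neq u$, so the two outer exponentials supply no letter. The factor therefore equals $x_u^px_v^q/(p!\,q!)$. For a last block $u^L$ it equals $x_u^L/L!$.

Consider a run of length $p\le L$. For the time letter it contributes $L^p/p!\ge1$. For a noise letter it contributes $L^{(H+1/2)p}/p!\ge(p!)^{H-1/2}$. Thus the coefficient of $\prod_jz_j^{L_j}$ in $\Phi$ is at least $R(I)^{H-1/2}$.

\textbf{From the coefficient to a value.}
We use Chebyshev's substitution $z_j=(1+\cos\varphi_j)/2$. A monomial $\prod_jz_j^{b_j}$ can contain the frequency $(L_1,\dots,L_\nu)$ only if $b_j\ge L_j$ for all $j$. Since $\sum_jb_j\le n=\sum_jL_j$, this forces $b_j=L_j$ for all $j$. The Fourier coefficient of $\Phi$ at this frequency is therefore $4^{-n}$ times the coefficient of $\prod_jz_j^{L_j}$. It follows that
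\[
\max_{z\in[0,1]^\nu}|\Phi(z)|\ge4^{-n}R(I)^{H-1/2}.
\]
Together with \eqref{eq:lowPhi} and \eqref{eq:gamma}, this gives $\|S_I(0,1)\|_r\ge c^nr^{m/2}w_H(I)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:volterra}}

The factorization of $V$ used below, and estimates organized around the smallest integration variable, also appear in \cite[Section 2]{Xu}, with unspecified constants depending on the level. We obtain explicit constants from a differential inequality for the first moments.

\begin{proof}
Put $\delta=t-s$, $a(u)=\cK(s,u)$ and $b(u)=\cK(t,u)$. Let $G_K(u)$ be the expression \eqref{eq:NT} for the word $K$, with all variables restricted to $[0,u]$, and let $G_\emptyset=1$. Then $V_K(s,t)=G_K(t)$. On each set $A_j$ the largest variable is the first or the last one. Hence
\begin{equation}\label{eq:G}
dG_{i_1\dots i_n}=b\,G_{i_1\dots i_{n-1}}\circ dW^{i_n}-a\,G_{i_2\dots i_n}\circ dW^{i_1}.
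\end{equation}
This triangular system is also solved by $(Z^a)^{-1}Z^b$, where $Z^a$ and $Z^b$ are the Stratonovich signatures of the martingales $\int a\,dW$ and $\int b\,dW$. So $G=(Z^a)^{-1}Z^b$. Products and inverses of signatures satisfy the shuffle identity, and hence $V$ satisfies it at every level. It thus suffices to show that
\begin{equation}\label{eq:mu}
\mu_k(t)\le\frac{2^k}{(k-1)!}\Big(1+\frac H{1-kH}\Big)\delta^{2kH},\qquad\text{where }\mu_k(u)=\max_{|K|=2k}|\E G_K(u)| .
\end{equation}

Convert \eqref{eq:G} to It\^o form and take expectations. The It\^o integrals have mean zero, because $a,b\in L^2$ and the components of $G$ have bounded second moments. For $n\ge2$ we find
\[
2\frac d{du}\E G_{i_1\dots i_n}=b^2\mathbf 1_{\{i_{n-1}=i_n\}}\E G_{i_1\dots i_{n-2}}-2ab\,\mathbf 1_{\{i_1=i_n\}}\E G_{i_2\dots i_{n-1}}+a^2\mathbf 1_{\{i_1=i_2\}}\E G_{i_3\dots i_n}.
\]
Therefore $\mu_1(u)=\frac12\int_0^u(b-a)^2$, and $\mu_k(u)\le\int_0^u(a^2+b^2)\mu_{k-1}$ for $k\ge2$.

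Since $\cK(u,\cdot)$ vanishes on $[u,t]$, we have $\int_u^tb^2\le\E(B^1_t-B^1_u)^2=(t-u)^{2H}$. In the same way, $\int_u^ta^2\le(s-u)_+^{2H}\le(t-u)^{2H}$. Iterating the inequality for $\mu_k$ gives
\begin{equation}\label{eq:iter}
\mu_k(t)\le\frac{2^{k-2}}{(k-1)!}\int_0^t\big(b(u)-a(u)\big)^2(t-u)^{2H(k-1)}\,du .
\end{equation}

We split the integral at $u=s-\delta$. Since $\int_0^t(b-a)^2=\delta^{2H}$, the region $u\ge s-\delta$ contributes at most $4^{H(k-1)}\delta^{2kH}$.

For the other region, differentiating \eqref{eq:kernel} gives
\[
\partial_t\cK(t,u)=c_H\big(H-\tfrac12\big)(u/t)^{\frac12-H}(t-u)^{H-\frac32}.
\]
So for $y=s-u>\delta$ we have $|b-a|\le\frac12c_H\,\delta\,y^{H-3/2}$ and $t-u\le2y$. This region contributes at most
\[
4^{H(k-1)}\frac{c_H^2\delta^2}4\int_\delta^\infty y^{2kH-3}dy=4^{H(k-1)}\frac{c_H^2}{8(1-kH)}\,\delta^{2kH}.
\]
Finally, $\Gamma(\frac32-H)\le1\le\Gamma(H+\frac12)$ and $\Gamma(2-2H)\ge\frac12$, so $c_H^2\le4H$. Also $4^{H(k-1)}\le4$. Inserting these bounds in \eqref{eq:iter} proves \eqref{eq:mu}.
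\end{proof}

\end{document}
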